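# Tight worst-case size bounds for look-ahead security-constrained optimal power flow with post-contingency network constraints

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider Look-ahead Security-constrained Optimal Power Flow (LASCOPF) under the $N-k$ contingency criterion over $T$ dispatch intervals. Its comprehensive formulation has one dispatch for every history of outages, and hence size of order $T^{k+1}$. Reformulations linear in $T$ are known to be equivalent to it under additional hypotheses. We prove that, in the worst case, no exact reformulation improves on the order $T^{k+1}$. For each $k$ there is a fixed network on which every formulation with linear or quadratic constraints that gives the optimal value for all linear costs has size $\Omega(T^{k+1})$. This holds under AC power flow and under DC power flow with post-contingency line limits, and it covers mixed-binary, conic and non-convex formulations. The same order is needed on radial networks of fixed topology. We then determine how many distinct dispatches must be kept per interval and outage set when post-contingency ramping limits are multiplied by a fixed factor $\rho$. For fixed $k$ and convex static constraints, the worst-case number is $\Theta(T^k)$ for $\rho=1$, $\Theta(\log^kT)$ for $1<\rho<3$, and one for $\rho\ge3$. Under AC power flow it remains $\Theta(T^k)$ for every $\rho<3$.

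*Keywords:* OR in energy; Optimal power flow; Look-ahead; $N-k$ contingency criterion; Extended formulations

## 1. Introduction

Ramping limits tie each dispatch of a power system to the one before it. Security constraints require that demand can still be served after outages (Stott, Alsac, & Monticelli, 1987). LASCOPF combines the two over a planning horizon of $T$ intervals (Chakrabarti & Baldick, 2020; Murillo-Sánchez, Zimmerman, Anderson, & Thomas, 2013). The state of the system after an outage depends on when the outage happened. A comprehensive model of up to $k$ outages therefore has of the order of $T^{k+1}$ dispatches.

Varawala, Hesamzadeh, Dán, & Baldick (2022) proposed to make the post-contingency dispatch independent of the times and the order of the outages, which gives a formulation linear in $T$. Varawala, Dán, Hesamzadeh, & Baldick (2023) extended this to general static constraints and to AC power flow. They obtained equivalence with the comprehensive formulation under a sign condition on the re-dispatch and, for AC power flow, a convexity conjecture. They found equal optimal values in all their test cases, and asked for exact conditions for equivalence.

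Behind this lies a question that does not depend on a particular reduction. Is the growth $T^{k+1}$ a property of the way LASCOPF is written, or of the problem itself? A counterexample to one reduction would leave room for another. The NP-hardness of AC power flow (Bienstock & Verma, 2019) concerns a single interval and says nothing about the dependence on $T$. Decision rules with short memory (Guigues, Juditsky, & Nemirovski, 2021) give small restrictions of multistage problems, but these need not be exact. We know of no earlier superlinear lower bound in $T$ for LASCOPF.

We show that the growth is a property of the problem, and we determine what it costs in ramping capability to avoid it. Several tools are borrowed. Small linear programs can describe polygons with exponentially many vertices (Ben-Tal & Nemirovski, 2001). We use the sawtooth approximation of a parabola due to Yarotsky (2017), in a linear form close to that of Beach, Hildebrand, & Huchette (2022). Counting faces or connected components to obtain lower bounds follows Goemans (2015) and Ben-Or (1983). Our recursion through intermediate points resembles that of Savitch (1970). Relaxing ramping limits is speed augmentation in the sense of Kalyanasundaram & Pruhs (2000), and our grouping of outages by age resembles the histograms of Datar, Gionis, Indyk, & Motwani (2002). The new step in the main theorem is to pass a single sawtooth recursion through almost every outage scenario, using only generators, lines and ramping limits.

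The article is organised as follows. Section 2 states the model and shows how networks realise linear systems. Section 3 proves that every exact linear or quadratic formulation has size $\Omega(T^{k+1})$ on a fixed network (Theorem 1), and also on radial networks of fixed topology (Theorem 2). It then gives a $T^{\Omega(k)}$ bound for approximate linear formulations on networks of size polynomial in $k\log T$ (Theorem 3). Section 4 gives matching upper and lower bounds on the number of dispatches needed under a ramping margin (Theorems 4 and 5). Section 5 concludes.

All lower bounds are unconditional and concern constructed worst-case networks. They need network constraints after an outage. They cover the general and the AC formulations of Varawala et al. (2023), but not their DC example, which drops all line limits after an outage.

## 2. LASCOPF under $N-k$ contingency criterion

### 2.1. Comprehensive formulation: LASCOPF$_k$

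Let $\mathcal G$ be the set of generators, with ramping limits $R_g>0$. Let $\mathcal C=\{1,\dots,n\}\subseteq\mathcal G$ be the set of generator contingencies, and let $1\le k\le n$.

A *node* is a triple $\nu=(t,A,u)$. Here $t\in\{1,\dots,T\}$ is an interval, $A\subseteq\mathcal C$ is a set of at most $k$ failed generators, and $u=(u_c)_{c\in A}$ lists the intervals $1\le u_c<t$ in which they failed. For $t>1$, the parent $\nu^-$ is the node in interval $t-1$ that retains the outages with $u_c<t-1$. The root is $(1,\emptyset)$, and the nodes with $A=\emptyset$ form the base-case.

Let $K_t^A\subseteq\mathbb R^{\mathcal G}$ be the set of active generation vectors for which the static constraints of interval $t$ can be met with the generators in $A$ out of service. Write
$$\|x\|_A=\max_{g\notin A}|x_g|/R_g .$$
For $\rho\ge1$, a *$\rho$-schedule* assigns a dispatch $p(\nu)\in K_t^A$ to each node so that
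$$\|p(\nu)-p(\nu^-)\|_A\le\begin{cases}1&\text{if }A=\emptyset,\\ \rho&\text{otherwise.}\end{cases}\tag{1}$$
At the root, $p(\nu^-)$ is the given present dispatch.

LASCOPF$_k$ minimises a function of the base-case over all 1-schedules. This is formulation (7) of Varawala et al. (2023), except that they list simultaneous outages once for each ordering. Those copies have identical constraints, so identifying them does not change the feasible base-cases.

### 2.2. Reduced and exact formulations

A *reduced formulation* gives each node a label and requires equal dispatches at nodes with the same $t$, $A$ and label. With a single label we obtain LASCOPF-ru$_k$, the smallest formulation of Varawala et al. (2023).

Our main result concerns a much larger class. A *formulation* is a set $F\subseteq\mathbb R^{n_1}$ defined by any number of equations and $n_2$ non-strict inequalities, all of degree at most two. Some of its coordinates are designated as the base-case generation. Its *size* is $n_1+n_2$. It is *exact* for an instance if, for every linear cost of base-case generation, the minimum over $F$ is attained and equals the optimal value of LASCOPF$_k$. The set $F$ may depend in any way on the network and the demands, but not on the cost.

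This class includes linear and second-order cone programs, binary variables ($z^2=z$), complementarity constraints, and AC power flow in rectangular coordinates. It includes semidefinite constraints, counting the entries of a Gram factor as variables.

### 2.3. DC and AC power flow

Under DC power flow, a line of susceptance $B>0$ between buses $i$ and $j$ carries $B(\theta_i-\theta_j)$. Its limit is enforced at every node.

Under AC power flow we use the static constraints of model (11) of Varawala et al. (2023). Our AC networks have lossless lines, no shunts, and voltage magnitudes fixed at one. A line then carries the active power $B\sin(\theta_i-\theta_j)$ and draws the reactive power $B(1-\cos(\theta_i-\theta_j))$ at each end. Unless stated otherwise:

- each bus has a synchronous condenser, not in $\mathcal C$, large enough to supply this reactive power;
- all other reactive limits and all reactive demands are zero;
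- thermal limits are $2B$, and so never restrict the flow.

Only the active power constraints then remain.

A generator is *fixed* if its upper and lower limits coincide, and *fast* if its ramping limit is at least its range. All active demands below are non-negative. We write $\mathbf 1_A\in\{0,1\}^n$ for the indicator vector of $A$.

**Lemma 1.** *Let $Z\ge1$, and consider systems $Mz\le h_t$, $t=1,\dots,T$, in variables $z_j\in[-Z,Z]$. Suppose that the variables include $e=(e_1,\dots,e_n)$, and that some others are marked as ramped. There are a DC and an AC network, with a number of buses linear in the number of rows and variables, such that:*

1. *$K_t^A$ is a one-to-one affine image of the set of solutions with $e=\mathbf 1_A$;*
2. *each ramped variable is, up to an additive constant, the output of a generator with ramping limit 1, and all other generators are fast.*

*The networks depend only on $M$, $Z$, the marking and a bound on the entries of $h_t$. The vectors $h_t$ enter through the demands.*

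**Proof.** For each variable add a variable $\bar z_j$ and the equation $z_j+\bar z_j=0$. Rewrite the inequalities with non-negative coefficients. Below, $j$ ranges over the old and new variables.

Create a *variable bus* for each $j$. Create a *row bus* $v$, with a linear form $\sum_jw_{vj}z_j$ and $w_{vj}\ge0$, for each item in the following table. The constant $U$ is at least $1+|h|$ and $Z\sum_jw_{vj}$ for every inequality and interval.

| Item | Form | Demand at $v$ | Generator at $v$ |
|---|---|---|---|
| inequality with bound $h$ | its left side | $2U-1-h$ | range $[0,2U]$ |
| equation | $z_j+\bar z_j$ | $0$ | fixed at 1 |
| ramped variable | $z_j$ | $Z$ | range $[1,2Z+1]$, ramping limit 1 |
| contingency $c$ | $\bar e_c$ | $0$ | generator $c$, fixed at 1 |

Join $v$ to $j$ by a line of susceptance $Zw_{vj}$ whenever $w_{vj}>0$, with a limit of twice the susceptance. Put $W_j=\sum_vw_{vj}>0$. Give bus $j$ the demand $ZW_j$ and a fast generator with range $[0,2ZW_j]$.

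Finally, add a bus 0 with no active generation and a demand equal to the number of row buses. Join it to every row bus by a line of susceptance 1, with limit 1 in the DC case.

In both models each line into bus 0 carries at most 1, so each carries exactly 1. Hence all row buses have the same angle $\theta$. Define $z_j=Z(\theta-\theta_j)$ in the DC case and $z_j=Z\sin(\theta-\theta_j)$ in the AC case. The net injections are then
$$1+\sum_jw_{vj}z_j\ \text{ at }v,\qquad -W_jz_j\ \text{ at }j.$$

The generator at $j$ produces $W_j(Z-z_j)$. It thus determines $z_j$ and restricts it to $[-Z,Z]$, and every such value is attained by some angle in both models. The four kinds of row generator produce, respectively,
$$2U-h+\sum_jw_{vj}z_j,\qquad 1+z_j+\bar z_j,\qquad Z+1+z_j,\qquad 1+\bar e_c .$$
The first is non-negative by the choice of $U$, and its upper limit is the required inequality. The second enforces the equation. The third is the ramped variable up to a constant. The fourth equals 1 if $c\notin A$ and 0 if $c\in A$, so $e=\mathbf 1_A$. □

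In particular, the sets $K_t^A$ of these AC networks are convex. Non-convexity plays no part in Section 3.

## 3. Size of exact formulations

### 3.1. Tree systems

A *tree system* consists of a matrix $G$ and vectors $h_1,\dots,h_T$. A solution assigns $y(\nu)\in[0,1]^d$ to every node $\nu=(t,A,u)$ so that
$$G\,\big(y(\nu^-),\,y(\nu),\,\mathbf 1_A\big)\le h_t, \tag{2}$$
where $y(\nu^-)=0$ at the root. Its *root set* is the set of values that solutions take at the root. A tree system couples consecutive intervals by arbitrary linear constraints. We first show that ramping limits can do the same.

**Lemma 2.** *For every tree system there are a DC and an AC instance of LASCOPF$_k$ in which the feasible outputs of $d$ generators in interval 1 form a translate of the root set. These generators have ramping limit 1. The number of buses is linear in $d$, $n$ and the number of rows. The networks depend only on $G$ and a bound on the entries of $h_t$.*

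**Proof.** Use two *banks* of variables $y^0,y^1\in[0,1]^d$. For $\beta\in\{0,1\}$, let $s_t^\beta\in\{0,1\}$ satisfy $s_t^\beta=s_{t-1}^\beta$ exactly when $t\equiv\beta\pmod 2$. For each coordinate $i$ introduce two ramped variables, constrained to equal
$$s_t^\beta+y_i^\beta\qquad\text{and}\qquad s_t^\beta-y_i^\beta .$$
Their ramping constraints together say that $|\Delta s^\beta|+|\Delta y_i^\beta|\le1$. So, in an interval $t\equiv\beta$, bank $\beta$ is free, while bank $1-\beta$ must keep the value it had at the parent.

Include the rows $G(y^{1-\beta},y^\beta,e)$ for both values of $\beta$. In an interval $t\equiv\beta$, give the rows for $\beta$ the bound $h_t$. Give the other rows a bound so large that they are redundant. Apply Lemma 1 with $Z=2$, and let the present dispatch encode $y^0=y^1=0$.

The 1-schedules now correspond to the solutions of (2), with $y(\nu)$ the value of bank $t\bmod 2$ at $\nu$. The required generators are those for $s_1^1+y^1_i$. □

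### 3.2. Lower bound on a fixed network

Let $\varphi(x)=x(1-x)$. Define a relation $\mathcal R$ on $[0,1]^2$ by
$$(x,y)\,\mathcal R\,(x',y')\iff x'\le2x,\quad x'\le2-2x,\quad 4y\le x'+y'.$$
Write $\mathcal R^N$ for its $N$-fold composition, with $\mathcal R^0$ the identity. Each $\mathcal R^N$ is non-empty, because $(0,0)$ is related to itself. Define the compact convex set
$$\Pi_N=\{a:\ a\,\mathcal R^N b\text{ for some }b\in[0,1]\times\{0\}\}.$$

**Lemma 3.** *Every $(x,y)\in\Pi_N$ satisfies $y\le\varphi(x)$. For $x\in[0,1]$, the point $(x,\varphi(x))$ belongs to $\Pi_N$ if and only if $2^Nx$ is an integer.*

**Proof.** This is clear for $N=0$. Let $g(x)=\min\{2x,2-2x\}$ and $\psi(x)=x+\varphi(x)$. The function $\psi$ is strictly increasing on $[0,1]$, and $\psi(g(x))=4\varphi(x)$.

If $(x,y)\,\mathcal R\,(x',y')$ with $(x',y')\in\Pi_N$, then by induction
$$4y\le x'+y'\le\psi(x')\le\psi(g(x))=4\varphi(x).$$
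Equality throughout requires $x'=g(x)$ and $y'=\varphi(x')$. Hence $(x,\varphi(x))\in\Pi_{N+1}$ if and only if $(g(x),\varphi(g(x)))\in\Pi_N$. The latter holds if and only if $2^{N+1}x$ is an integer. □

The number of nodes whose outages all took place in different intervals is
$$N(n,k,T)=\sum_{j=0}^k\frac{n!}{(n-j)!}\binom T{j+1}.$$
For fixed $n$ and $k$, both this number and the total number of nodes are asymptotic to $\binom nkT^{k+1}/(k+1)$.

**Theorem 1.** *Let $1\le k\le n$. There are a DC and an AC network with $n$ contingencies and $O(n)$ buses, independent of $T$, with the following property. For every $T$ there are demands for which LASCOPF$_k$ is feasible and every exact formulation has size at least*
$$N(n,k,T)/\log_23 .$$
*This holds even if exactness is required only for costs on two generators in interval 1.*

**Proof.** Write $N=N(n,k,T)$. We construct a tree system whose root set projects onto $\Pi_N$.

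*Construction.* The vector $y$ consists of points $a,m_0,\dots,m_n,b\in[0,1]^2$ and a vector $f\in[0,1]^n$. Primes denote values at the parent, and $e=\mathbf 1_A$. Impose the following at every node.

- (a) $f=e$ and $a\,\mathcal R\,m_0$.
- (b) If $t>1$ and $e=f'$, then $(a,b)=(m_n',b')$.
- (c) If $e-f'$ is the $c$th unit vector, then $(a,b)=(m'_{c-1},m'_c)$.
- (d) If $e_c=1$, or $\sum_ie_i=k$, or $t=T$, then $m_{c-1}=m_c$.
- (e) If $t=T$, then $m_n=b$.
- (f) If $t=1$, then the second coordinate of $b$ is zero.

These conditions can be written in the form (2). By (a), $f'$ is the indicator of the parent's outage set, so $e-f'$ is a 0/1 vector. Write each conditional equation, coordinate by coordinate, as $|\text{difference}|\le\delta$. With $[\,\cdot\,]$ denoting an indicator, take
$$\delta=[t=1]+\sum_i(e_i-f_i')\ \text{ in (b)},\qquad \delta=1-(e_c-f'_c)+\sum_{i\ne c}(e_i-f'_i)\ \text{ in (c)}.$$
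In (d) use three such constraints, with $\delta=1-e_c$, $\delta=k-\sum_ie_i$ and $\delta=[t<T]$. In (e) use $[t<T]$, and in (f) use $[t>1]$.

Each $\delta$ is a non-negative integer that vanishes exactly when its condition holds. All differences have absolute value at most 1, so the constraint is otherwise redundant. The system has $O(n)$ rows and variables. Its matrix does not depend on $T$, and its right-hand sides are bounded independently of $T$.

*The root set.* Call a child *linked* if it has at most one new outage. Let $N(\nu)$ be the number of nodes reachable from $\nu$ through linked children, including $\nu$ itself.

Consider constraints (a), (d) and (e) at $\nu$, together with all constraints at its proper descendants. We claim that a pair $(a,b)$ at $\nu$ extends to a solution of these if and only if $a\,\mathcal R^{N(\nu)}b$.

For $t=T$, the constraints say that $a\,\mathcal R\,m_0=\dots=m_n=b$, and $N(\nu)=1$. For $t<T$, we use induction and the fact that different children have disjoint subtrees.

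- If $c$ can be the next outage, let $\nu_c$ be the child in which only $c$ has newly failed. By (c), its subtree can be completed exactly when $m_{c-1}\,\mathcal R^{N(\nu_c)}m_c$.
- If $c$ cannot be the next outage, then (d) gives $m_{c-1}=m_c$.
- Let $\nu_0$ be the child with no new outage. By (b), its subtree can be completed exactly when $m_n\,\mathcal R^{N(\nu_0)}b$.
- A child that is not linked places no constraint on $a,m_0,\dots,m_n,b$. Its subtree can be completed because every power of $\mathcal R$ is non-empty.

Composing these relations with $a\,\mathcal R\,m_0$ proves the claim.

At the root, $N(\nu)=N$. By (f), the possible root values of $a$ form $\Pi_N$. Lemma 2 now gives the networks, and two generators whose feasible outputs in interval 1 form a translate of $\Pi_N$.

*Counting components.* Let $F$ be an exact formulation. Let $F'$ be its projection onto these two outputs, translated back to coordinates $(x,y)$. Every linear function has the same minimum on $F'$ as on $\Pi_N$, so $F'\subseteq\Pi_N$.

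By Lemma 3, $\Pi_N$ touches the parabola $y=\varphi(x)$ at exactly $2^N+1$ points. Since $\varphi$ is strictly concave, each of them is the unique minimiser over $\Pi_N$ of some linear function. Minima over $F$ are attained, so all these points lie in $F'$.

Add the equation $y=\varphi(x)$ to $F$, and turn each inequality into an equation with a squared slack variable. The result is a subset of $\mathbb R^{n_1+n_2}$ defined by equations of degree at most two. Its projection consists of exactly $2^N+1$ points, so it has at least that many connected components.

By Milnor (1964), a subset of $\mathbb R^m$ defined by polynomial equations of degree at most $d$ has at most $d(2d-1)^{m-1}$ connected components. Hence $2^N\le2\cdot3^{n_1+n_2-1}\le 3^{n_1+n_2}$, which is the stated bound. □

On a fixed network the comprehensive formulation has a bounded size per node. It is therefore optimal up to a factor that depends only on $n$ and $k$. Already for $k=1$, quadratic growth in $T$ is unavoidable. Receding horizon control does not help, because the bound concerns the dispatch in interval 1 alone.

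The argument also applies to algorithms that build no formulation.

**Corollary 1.** *On the instances of Theorem 1, every algebraic computation tree that decides whether given outputs of the two generators in interval 1 extend to a 1-schedule has depth $\Omega(N(n,k,T))$.*

**Proof.** With a constant number of further operations, the tree decides membership of $\Pi_N\cap\{y=\varphi(x)\}$, which has $2^N+1$ components. Ben-Or (1983) showed that deciding membership of a subset of $\mathbb R^2$ with $C$ components needs depth $\Omega(\log C)$. □

### 3.3. Radial networks

Lemma 1 relies on loop flows, but the order of growth does not.

**Theorem 2.** *Let $1\le k\le n$. There is an integer $\kappa=O(n)$ such that, for every $T\ge\kappa$, there are feasible radial DC and AC instances with $n$ contingencies and $O(n)$ buses on which every exact formulation has size at least*
$$N(n,k,\lfloor T/\kappa\rfloor)/\log_23 .$$
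*The topology is independent of $T$, while the generator limits may depend on it.*

**Proof.** See Appendix A. □

### 3.4. Approximate linear formulations

The vertices of $\Pi_N$ are exponentially close together, so Theorem 1 says little about approximations. We next show that an exponent of $T$ proportional to $k$ persists at a much coarser precision.

We use a theorem of Braun, Fiorini, Pokutta, & Steurer (2015, Section 4). Let
$$\mathrm{COR}=\operatorname{conv}\{\alpha\alpha^{\mathsf T}:\alpha\in\{0,1\}^D\},$$
$$Q=\{X\in\mathbb R^{D\times D}:\langle2\operatorname{diag}(\alpha)-\alpha\alpha^{\mathsf T},X\rangle\le1\ \ \forall\alpha\in\{0,1\}^D\}.$$
Then $\mathrm{COR}\subseteq Q$, and every linear program whose projection lies between $\mathrm{COR}$ and $2Q$ has $2^{\Omega(D)}$ inequalities.

**Theorem 3.** *Let $n=k$, $T\ge3$ and $D=k\lfloor\log_2(T-1)\rfloor$. There are DC and AC instances with $O(D^2)$ buses, and $D^2$ generators with ramping limit 1, with the following property. Let $Y$ be the set of their feasible outputs in interval 1. Every linear program whose projection is within Hausdorff distance $1/(2D^2)$ of $Y$ in the maximum norm has at least $2^{\Omega(D)}-2D^2$ inequalities. For large $D$, this is $T^{\Omega(k)}$.*

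**Proof.** Put $L=D/k$. Let $y$ consist of matrices $X,V\in[0,1]^{D\times D}$, a vector $f=e$, and a vector $\alpha\in[0,1]^D$ divided into blocks $\alpha^1,\dots,\alpha^k$ of length $L$. Using conditional equations as in Theorem 1, impose:

- $X=X'$ if $t>1$;
- $\alpha^c=0$ if $e_c=0$, and $\alpha^c=(\alpha')^c$ if $f'_c=1$;
- $\alpha^c$ equals the last $L$ binary digits of $t-2$ if $e_c-f'_c=1$;
- $X_{ij}+\alpha_i+\alpha_j-2\le V_{ij}\le\min\{X_{ij},\alpha_i,\alpha_j\}$;
- $2\sum_iV_{ii}-\sum_{i,j}V_{ij}\le1$.

The matrix $X$ is the same at all nodes. The vector $\alpha$ is binary and records the digits of $u_c-1$ for $c\in A$. Every vector in $\{0,1\}^D$ occurs in interval $T$. Also $V_{ij}=\alpha_i\alpha_jX_{ij}$. Hence the possible root values of $X$ form $Q\cap[0,1]^{D\times D}$, which contains $\mathrm{COR}$. Apply Lemma 2, and translate so that $Y$ is this set.

Put $\eta=1/(2D^2)$. Add the cube $[-\eta,\eta]^{D\times D}$ to the projection of the given linear program, at a cost of $2D^2$ inequalities. The resulting set contains $\mathrm{COR}$ and lies within distance $2\eta$ of $Q$. The inequalities of $Q$ have coefficients of absolute value at most 1, so the set lies in $(1+2\eta D^2)Q=2Q$. The cited theorem applies. □

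## 4. Reduced formulations with a ramping margin

We now ask how many labels a reduced formulation needs if it may use $\rho$ times the ramping limits after an outage. Call a labelling *$\rho$-complete* for an instance if the base-case of every 1-schedule is also the base-case of a $\rho$-schedule that respects the labels. Theorems 4 and 5 give the following worst-case number of labels per pair $(t,A)$, for fixed $n$, $k$ and $\rho$.

| | $\rho=1$ | $1<\rho<3$ | $\rho\ge3$ |
|---|---|---|---|
| Convex sets $K_t^A$ | $\Theta(T^k)$ | $\Theta(\log^kT)$ | 1 |
| AC power flow | $\Theta(T^k)$ | $\Theta(T^k)$ | 1 |

The upper bounds $O(T^k)$ come from the comprehensive formulation. Unlike those of Section 3, the lower bounds here concern reduced formulations only.

### 4.1. Sufficient number of dispatches

**Observation 1.** *Let $p$ be a 1-schedule. Suppose that nodes $\nu_1,\nu_2$ in intervals $t_1,t_2$ have a common ancestor in interval $r$, and that $A$ contains both outage sets. Then*
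$$\|p(\nu_1)-p(\nu_2)\|_A\le(t_1-r)+(t_2-r).$$

This follows by summing (1) along the two paths, because enlarging $A$ cannot increase $\|\cdot\|_A$.

**Theorem 4.**

*(a) For arbitrary static constraints, the single label of LASCOPF-ru$_k$ is 3-complete.*

*(b) Let $\rho>1$, $\Gamma=\lceil2e^{2k/(\rho-1)}\rceil$ and $H=\Gamma^2(1+\log_\Gamma T)$. There is an explicit labelling with at most $H^{|A|}$ labels per pair $(t,A)$ that is $\rho$-complete whenever all sets $K_t^A$ with $A\neq\emptyset$ are convex. It needs at most $(H+1)^{|A|}$ sets of ramping constraints per pair.*

**Proof.** Let $p$ be a 1-schedule. In both parts its base-case is left unchanged.

(a) For $A\ne\emptyset$, let $\tilde p(t,A)$ be the dispatch of $p$ at the node where all of $A$ failed in interval $t-1$. That node is a child of the base-case node in interval $t-1$, so transitions from the base-case satisfy (1) with factor 1.

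For $\emptyset\ne A\subseteq A'$, the nodes that define $\tilde p(t-1,A)$ and $\tilde p(t,A')$ have a common ancestor in interval $t-2$. Observation 1 bounds their distance by 3.

(b) We move the recorded time of each outage gradually to coarser grids as the outage ages.

*Weights.* For an outage time $u$ and $\ell\ge0$, put
$$r_\ell(u)=1+\Gamma^\ell\lfloor(u-1)/\Gamma^\ell\rfloor .$$
Then $r_0(u)=u$ and $1\le r_{\ell+1}(u)\le r_\ell(u)<r_{\ell+1}(u)+\Gamma^{\ell+1}$. Moreover, $r_\ell(u)$ determines $r_{\ell+1}(u)$.

For $t>u$ put $\lambda_0(t,u)=1$. For $\ell\ge1$, let $\lambda_\ell(t,u)$ be the number
$$\frac{\ln\big((t-r_\ell(u))/(2\Gamma^\ell)\big)}{\ln(\Gamma/2)}$$
truncated to $[0,1]$. It is non-decreasing in $t$. It is zero exactly when $t-r_\ell\le2\Gamma^\ell$, and one exactly when $t-r_\ell\ge\Gamma^{\ell+1}$.

If $\lambda_{\ell+1}(t+1,u)>0$, then $t-r_{\ell+1}\ge2\Gamma^{\ell+1}$, and so $t-r_\ell>\Gamma^{\ell+1}$. Thus
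$$\lambda_{\ell+1}(t+1,u)>0\implies\lambda_\ell(t,u)=1. \tag{3}$$
Consequently, at most one weight changes from $t$ to $t+1$. At both times all weights of lower index are one and all weights of higher index are zero.

*The new schedule.* For $\omega\in[0,1)$, let $U_t(u)=r_\ell(u)$, where $\ell$ is the largest index with $\lambda_\ell(t,u)>\omega$. Apply $U_t$ to each outage time of a node, and define
$$\tilde p(t,A,u)=\int_0^1p\big(t,A,U_t(u)\big)\,d\omega .$$
This is a finite convex combination of points of $K_t^A$, so it belongs to $K_t^A$.

*Ramping.* Consider a node $(t+1,A',u)$ whose parent has outage set $A$. A new outage has $u_c=t$. For it $\lambda_1(t+1,t)=0$, and hence $U_{t+1}(t)=t$. So $(t+1,A',U_{t+1}(u))$ is a child of $(t,A,U_{t+1}(u))$, where in the latter $u$ is restricted to $A$. Their dispatches are at distance at most 1.

It remains to compare $(t,A,U_t(u))$ with $(t,A,U_{t+1}(u))$. Change the recorded times one at a time. Suppose that $\lambda_\ell(\cdot,u_c)$ changes, and write $r=r_\ell(u_c)$. The recorded time of $c$ then moves from $r_{\ell-1}(u_c)$ to $r$ on a set of $\omega$ of measure
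$$\lambda_\ell(t+1,u_c)-\lambda_\ell(t,u_c)\le\frac1{(t-r)\ln(\Gamma/2)},$$
and otherwise stays the same.

The nodes before and after this move have a common ancestor in interval $r$. By Observation 1, their dispatches are at distance at most $2(t-r)$. Integrating over $\omega$ and summing over at most $k$ outages bounds the ramp of $\tilde p$ by
$$1+\frac{2k}{\ln(\Gamma/2)}\le\rho .$$

*Labels.* Give an outage the label $(\ell,r_\ell(u))$, where $\ell$ is the largest index with $\lambda_\ell(t,u)=1$. Given $t$, this label determines $U_t(u)$ as a function of $\omega$. Hence $\tilde p$ depends only on $t$, $A$ and the labels of the outages.

Since $\lambda_{\ell+1}<1$, we have $1\le t-r_\ell<\Gamma^{\ell+2}$. This leaves at most $\Gamma^2$ values of $r_\ell$. Also $\ell\le\log_\Gamma T$. There are therefore at most $H$ labels per outage.

The label of an outage in interval $t$ determines its label in interval $t+1$. A ramping constraint is thus specified by stating, for each outage, either its previous label or that it is new. This gives at most $(H+1)^{|A|}$ possibilities. □

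For either labelling, the reduced problem with factor $\rho$ gives a lower bound on the optimal value of LASCOPF$_k$, and with factor 1 it gives an upper bound. That upper bound is no worse than the optimal value of LASCOPF$_k$ with all ramping limits divided by $\rho$. In case (a), these statements hold for AC power flow without any convexity or sign assumption.

The constant $\Gamma$ grows exponentially in $k/(\rho-1)$. Part (b) settles the dependence on $T$, but gives no practical saving for small margins and short horizons.

### 4.2. Necessary number of dispatches

**Theorem 5.** *Fix $1\le k\le n$ and $1\le\rho<3$. For every $T$ there are feasible instances in which every $\rho$-schedule has at least the following number of distinct dispatches among the nodes with given $t\ge2$ and $A$, whenever $|A|=k$.*

*(a) On a DC network, or an AC network with convex sets $K_t^A$, with a number of buses independent of $T$: $\lceil(t-1)/13\rceil^k$ if $\rho=1$, and $\lfloor\log_\Lambda(t-1)\rfloor^k$ if $1<\rho<3$. Here $\Lambda$ depends only on $\rho$.*

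*(b) On an AC network with $O(n\log(T+1))$ buses: $\lceil(t-1)/13\rceil^k$.*

*The ratings of these networks depend on $T$.*

**Proof.** Put $\varepsilon=\rho-1<2$. Choose an integer $q\ge2$ such that $\gamma=2-2/q>\varepsilon$. For $j=0,\dots,q-1$, let
$$g_j(t)=2\lfloor(t+j)/q\rfloor-t .$$
At every step, exactly one $g_j$ rises by 1 and all the others fall by 1.

For each contingency $c$, take a variable $w_c$ and ramped variables $z_{c,0},\dots,z_{c,q-1}$, the latter initially zero. Require
$$z_{c,j}=t\quad\text{if }e_c=0,\qquad z_{c,j}=w_c+g_j(t)\quad\text{if }e_c=1 .$$
We write these as $|z_{c,j}-t|\le10Te_c$ and $|z_{c,j}-w_c-g_j(t)|\le10T(1-e_c)$, and apply Lemma 1 with $Z=2T$.

*Feasibility.* Let $w_c=0$ before the outage of $c$. After an outage in interval $u$, hold $w_c$ at
$$w(u)=2u-2\lfloor(u+1)/q\rfloor\in[0,2T].$$
In interval $u+1$, each $z_{c,j}$ then equals $u-1$ or $u+1$. At every later step it changes by exactly 1. This is a 1-schedule. Note that $|w(u)-\gamma u|\le2$.

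*Consequences of ramping.* Consider any $\rho$-schedule and an outage of $c$ in interval $u$. In interval $u+1$, the ramping constraint on $z_{c,0}$ gives $|w_c-w(u)-1|\le\rho$. Hence $|w_c-\gamma u|\le6$ there.

At each later step, both $|\Delta w_c+1|\le\rho$ and $|\Delta w_c-1|\le\rho$ hold, so $|\Delta w_c|\le\varepsilon$. Whatever the other outages, in interval $t$ we therefore have
$$|w_c-\gamma u|\le6+\varepsilon(t-u). \tag{4}$$

(a) If $\rho=1$, take $q=2$, so that $\gamma=1$. By (4), the outage times $1,14,27,\dots$ confine $w_c$ to disjoint intervals.

If $\rho>1$, write $\tau=t-u$. By (4), $\gamma t-w_c$ lies in
$$[(\gamma-\varepsilon)\tau-6,\ (\gamma+\varepsilon)\tau+6].$$
Choose an integer $\Lambda$ with $(\gamma-\varepsilon)\Lambda>\gamma+\varepsilon+12$. These intervals are then disjoint for the ages $\tau=\Lambda,\Lambda^2,\dots$ not exceeding $t-1$.

In both cases the $k$ outage times can be chosen independently, and the dispatch determines every $w_c$. This gives the stated counts.

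(b) Use the same construction with $q=2$ for every $\rho<3$. The feasibility argument and (4) did not use $\gamma>\varepsilon$. We additionally force $w_c$ to be an even integer.

For this, add variables $\zeta_{c,i}$ and the equation
$$w_c=\sum_{i=1}^{\lceil\log_2(T+1)\rceil}2^{i-1}\big(1+\zeta_{c,i}/Z\big).$$
At the variable bus $j$ of each $\zeta_{c,i}$, remove the condenser and set the reactive demand to $-ZW_j$. Its reactive balance becomes
$$ZW_j\big(1-\cos(\theta-\theta_j)\big)=ZW_j,$$
which is equivalent to $\zeta_{c,i}=\pm Z$.

The 1-schedule above remains available, because $w(u)$ is even. In any $\rho$-schedule, $|\Delta w_c|\le\varepsilon<2$ now forces $w_c$ to stay constant from interval $u+1$ on. Hence $|w_c-u|\le6$, and we count as for $\rho=1$. □

The factor 3 in Theorem 4(a) is therefore sharp, already for $k=1$ and DC power flow. For every smaller factor, any reduced formulation with a bounded number of labels is infeasible on some instance for which LASCOPF$_k$ is feasible.

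## 5. Conclusion

We studied whether the dependence of LASCOPF on outage histories can be removed. With network constraints after an outage, it cannot be removed exactly in the worst case. On a fixed DC or AC network, and on radial networks of fixed topology, every exact formulation with linear or quadratic constraints has the same order $T^{k+1}$ as the comprehensive one. Any equivalence theorem for a formulation of smaller order must therefore restrict the instances.

With a ramping margin the picture changes. For convex static constraints and fixed $n$ and $k$, any fixed margin reduces the worst-case number of dispatches to $\Theta(T\log^kT)$. A factor of three, and no smaller factor, reduces it to $\Theta(T)$. That last statement holds for AC power flow as well.

Our instances operate some lines and ramps exactly at their limits, and in the AC case some lines are at their static stability limit. They do not conflict with the agreement observed on test systems by Varawala et al. (2023). We have not determined the size of exact formulations when line limits are dropped after an outage. Nor have we determined the best dependence on $\rho-1$ in Theorem 4(b).

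## Appendix A. Proof of Theorem 2

On a radial network, any flows that satisfy the nodal balances and the line limits can be realised by angles. In the AC case, a line of susceptance $K$ admits exactly the flows in $[-K,K]$. One construction therefore serves both models. A fixed generator with a varying demand provides a prescribed injection of either sign.

**Step 1: windows.** Suppose that a subtree exports $f$. Connect it to its parent bus by a path of two lines, each with limit $K$. Inject $d_1$, $d_2$ and $-d_1-d_2$ at the three buses of this path, starting at the subtree. The parent receives $f$, subject to $|f+d_1|\le K$ and $|f+d_1+d_2|\le K$.

Choose $d_1=K-\overline f$ and $d_1+d_2=-K-\underline f$. If $0\le\overline f-\underline f\le2K$, the two constraints say exactly that $f\in[\underline f,\overline f]$. We call this device a *window*. Its bounds may change from interval to interval, and we take $K$ large enough for all windows below.

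**Step 2: registers and sums.** A *register* is a generator with ramping limit 1 and range $[0,2T+1]$, at a bus with demand $s_t$, behind the window $[0,1]$. It exports some $z\in[0,1]$ and produces $s_t+z$. Start with $s_0=T$. The choices $s_t-s_{t-1}=0,\,1,\,-1$ make $z$, at that step, free, non-increasing and non-decreasing, respectively.

Each contingent generator $c$ is fixed at 1. It exports $\sigma_c=1$ while in service and $\sigma_c=0$ afterwards. Call the registers and the contingent generators *sources*.

Each source feeds a bus of its own. Attach to that bus, through a window, a fast generator with range $[0,1]$ and a demand of 1. Connect the bus to a common hub through a second window.

- The windows $[0,0]$ and $[0,1]$, in this order, pass the export of the source to the hub.
- The windows $[-1,0]$ and $[0,0]$ cancel the export without constraining it.

Connect the hub through one more window to a bus with a large demand and a large fast generator.

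In each interval we can now bound, from above or below, the sum of one chosen set of sources. Apart from the register modes, nothing else constrains them.

**Step 3: rounds.** Take the tree system of Theorem 1 for the horizon $T'=\lfloor T/\kappa\rfloor$. It has $O(n)$ rows, with integer coefficients of absolute value at most 4.

For each variable $z$, introduce a complement $\bar z$ and a bounded number of copies of both. Tie them together by equations of the form
$$(\text{copy of }z)+(\text{copy of }\bar z)=1 .$$
Every row then becomes an upper bound on a sum of distinct variables. Split each of the new equations into an upper and a lower bound.

Use registers for two banks of $y$ and for $e$, including all complements and copies. Use one more register $\xi_c$ for each contingency. Initially, bank 0 encodes $y=0$ and $\xi=0$.

Divide the horizon into rounds $i=1,\dots,T'$ of $\kappa=O(n)$ intervals. With $\beta=i\bmod2$, round $i$ has four phases.

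1. For each $c$ there is one interval in which $\xi_c$ is free and, if $i>1$, the bound $\xi_c+\sigma_c\ge1$ is imposed. At all other steps, $\xi_c$ is non-decreasing.
2. There is one interval in which bank $\beta$ and the registers for $e$ are free. At all other steps, the banks and the registers for $e$ are non-increasing.
3. The upper bounds of the system for interval $i$ are imposed one at a time, with bank $1-\beta$ as $y'$ and bank $\beta$ as $y$. The bounds $\xi_c+\bar e_c\le1$ and $e_c+\sigma_c\le1$ are also imposed.
4. The lower bounds are imposed one at a time.

The last interval of phase 3 is the *checkpoint* of the round. No sum is constrained in any intervals left over at the end.

**Step 4: a schedule gives a solution.** Fix a 1-schedule and a node $(i,A,u)$ of the tree system. Follow the history in which each $c\in A$ fails in the last interval of round $u_c$, and no other outage occurs. Read the registers at the checkpoint of round $i$. The checkpoint node used for the parent is an ancestor of this one.

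The banks and the registers for $e$ do not increase during phases 3 and 4. Their checkpoint values therefore satisfy the upper bounds, which were imposed no later, and the lower bounds, which are imposed later.

Bank $1-\beta$ has not increased since the previous checkpoint, or since the start if $i=1$. Its complementary pairs sum to 1 at both times, so it is unchanged.

If $c\in A$, phase 1 forces $\xi_c=1$, and phase 3 then forces $\bar e_c=0$. If $c\notin A$, phase 3 forces $e_c=0$. Thus $e=\mathbf 1_A$, and the checkpoint values solve the tree system.

**Step 5: a solution gives a schedule.** Fix a solution of the tree system, and let outages occur at arbitrary times. Keep $\xi=0$ in round 1. In each later round, set $\xi_c=1-\sigma_c$ in the interval assigned to $c$ in phase 1.

The sets $A_i=\{c:\xi_c=1\}$ at the end of phase 1 are non-decreasing in $i$, have at most $k$ elements, and start with $A_1=\emptyset$. They define a path in the tree. In phase 2, write the solution at the current node of this path into bank $\beta$, and write $e=\mathbf 1_{A_i}$. At all other steps, keep the registers unchanged.

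These choices use only outages that have already taken effect. All bounds of the tree system hold, and $\xi_c+\bar e_c=1$ in phase 3. Finally, $e_c+\sigma_c\le1$, because $e_c=1$ only after $c$ has failed. We have obtained a 1-schedule.

By Steps 4 and 5, the feasible base-case outputs of two registers at the first checkpoint form a translate of $\Pi_{N(n,k,T')}$. The component count in the proof of Theorem 1 gives the bound. □

## References

Beach, B., Hildebrand, R., & Huchette, J. (2022). Compact mixed-integer programming formulations in quadratic optimization. *Journal of Global Optimization, 84*, 869–912.

Ben-Or, M. (1983). Lower bounds for algebraic computation trees. In *Proceedings of the 15th ACM Symposium on Theory of Computing* (pp. 80–86).

Ben-Tal, A., & Nemirovski, A. (2001). On polyhedral approximations of the second-order cone. *Mathematics of Operations Research, 26*(2), 193–205.

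Bienstock, D., & Verma, A. (2019). Strong NP-hardness of AC power flows feasibility. *Operations Research Letters, 47*(6), 494–501.

Braun, G., Fiorini, S., Pokutta, S., & Steurer, D. (2015). Approximation limits of linear programs (beyond hierarchies). *Mathematics of Operations Research, 40*(3), 756–772.

Chakrabarti, S., & Baldick, R. (2020). Look-ahead SCOPF (LASCOPF) for tracking demand variation via auxiliary proximal message passing (APMP) algorithm. *International Journal of Electrical Power & Energy Systems, 116*, 105533.

Datar, M., Gionis, A., Indyk, P., & Motwani, R. (2002). Maintaining stream statistics over sliding windows. *SIAM Journal on Computing, 31*(6), 1794–1813.

Goemans, M. X. (2015). Smallest compact formulation for the permutahedron. *Mathematical Programming, 153*, 5–11.

Guigues, V., Juditsky, A., & Nemirovski, A. (2021). Constant depth decision rules for multistage optimization under uncertainty. *European Journal of Operational Research, 295*(1), 223–232.

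Kalyanasundaram, B., & Pruhs, K. (2000). Speed is as powerful as clairvoyance. *Journal of the ACM, 47*(4), 617–643.

Milnor, J. (1964). On the Betti numbers of real varieties. *Proceedings of the American Mathematical Society, 15*(2), 275–280.

Murillo-Sánchez, C. E., Zimmerman, R. D., Anderson, C. L., & Thomas, R. J. (2013). Secure planning and operations of systems with stochastic sources, energy storage, and active demand. *IEEE Transactions on Smart Grid, 4*(4), 2220–2229.

Savitch, W. J. (1970). Relationships between nondeterministic and deterministic tape complexities. *Journal of Computer and System Sciences, 4*(2), 177–192.

Stott, B., Alsac, O., & Monticelli, A. J. (1987). Security analysis and optimization. *Proceedings of the IEEE, 75*(12), 1623–1644.

Varawala, L., Dán, G., Hesamzadeh, M. R., & Baldick, R. (2023). A generalised approach for efficient computation of look ahead security constrained optimal power flow. *European Journal of Operational Research*. doi:10.1016/j.ejor.2023.02.018.

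Varawala, L., Hesamzadeh, M. R., Dán, G., & Baldick, R. (2022). A scalable formulation for look-ahead security-constrained optimal power flow. *IEEE Transactions on Control of Network Systems, 9*(1). doi:10.1109/TCNS.2022.3140711.

Yarotsky, D. (2017). Error bounds for approximations with deep ReLU networks. *Neural Networks, 94*, 103–114.
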